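# How close must the two stepsizes of a semi-recursive kernel regression estimator be?

Claude

*Autonomous unpublished manuscript*

*Abstract*: The semi-recursive regression estimator of Slaoui (2016) updates its numerator with a stepsize $\beta_n$ and its denominator with a stepsize $\gamma_n$. When the design has a density, the two can be chosen separately. We ask when the estimator is consistent for every design. For stepsizes of order $1/n$ we give a necessary and sufficient condition. For a monotone ratio it reads $\beta_n/\gamma_n-1=o(1/\log\log n)$, and we find the exact worst-case error at this threshold. For polynomially larger stepsizes, a Hölder kernel needs no matching, whereas the window kernel has the threshold $1/\log\log\log n$. When $n\beta_n$ and $n\gamma_n$ have different limits, we characterize the designs on which the estimator converges, and we compute its limit.

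*Key words and phrases:* Nonparametric regression; Stochastic approximation; Universal consistency; Singular design.

**Mathematics Subject Classification (2020)** Primary 62G08. 62G20. 62L20.

## 1 Introduction

A regression estimator for a data stream has to be tuned before much is known about the stream. The covariates may turn out to have atoms, to lie on a manifold, or to be singular in some less visible way. It is therefore useful to know which tunings are safe for every design.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$. Let $\mu$ be the law of $X$, called the design, and let $r(x)=\mathbb E[Y\mid X=x]$. Starting from $a_0=f_0=0$, set
$$
\begin{aligned}
a_n(x)&=(1-\beta_n)a_{n-1}(x)+\beta_nh_n^{-d}\,Y_nK\big((x-X_n)/h_n\big),\\
f_n(x)&=(1-\gamma_n)f_{n-1}(x)+\gamma_nh_n^{-d}\,K\big((x-X_n)/h_n\big),
\end{aligned}
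$$
and
$$
r_n(x)=a_n(x)/f_n(x),\tag{1}
$$
with $r_n(x)=0$ if $f_n(x)=0$. The denominator is the density estimator of Mokkadem et al. (2009). Slaoui (2016) studied (1) for $d=1$ and smooth densities. That paper proposes four pairs of stepsizes, two of them with $\beta_n\ne\gamma_n$, and reports that the unequal pairs often do best in simulations. Slama et al. (2022) treat the multivariate case. A related nonrecursive estimator with two bandwidths is studied by Comte and Marie (2021), also for designs with a density.

The distribution-free theory of semi-recursive estimators was developed by Devroye and Wagner (1980), Krzyżak and Pawlak (1984), Greblicki and Pawlak (1987) and Walk (2001); see also Györfi et al. (2002, Chapter 24). It includes necessary and sufficient conditions on the bandwidth, and strong pointwise consistency under a first moment. In these works an observation receives the same weight in the numerator and in the denominator. The estimator is then an average of the responses, and the local mass of the design cancels. With two stepsizes this cancellation is lost. To our knowledge, it has not been asked how large a difference between them can be tolerated.

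Our first aim is to answer this question. It is not enough that $\beta_n/\gamma_n\to1$. For example, take
$$
\gamma_n=\frac1n,\qquad \beta_n=\frac1n\Big(1+\frac1{\log\log n}\Big)\quad\text{for large }n.\tag{2}
$$
The formulas of Slaoui (2016) give this pair the same asymptotic bias, variance and limit law as $\beta_n=\gamma_n=1/n$. Yet there is a design for which $r_n(x)/r(x)$ falls below $0.37$ infinitely often, at almost every point where $r(x)\neq0$. Our second aim is to describe the behaviour of (1) on an arbitrary design when $n\beta_n$ and $n\gamma_n$ have different limits.

Section 2 contains the assumptions and the results. Section 3 applies them to particular stepsizes and designs, and Section 4 concludes. The proofs are in Appendix A.

## 2 Assumptions and main results

We use the class of sequences of Galambos and Seneta (1973).

**Definition 1.** A positive sequence $(v_n)$ belongs to $\mathcal{GS}(\rho)$ if $n(1-v_{n-1}/v_n)\to\rho$.

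Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with closed balls $B(x,h)$. The bandwidths and stepsizes are deterministic, and we make the following assumptions.

**(A1)** $K(z)=H(\|z\|)$ and $\int K=1$, where $H:[0,\infty)\to[0,\infty)$ is nonincreasing and $t^pH(t)\to0$ as $t\to\infty$ for every $p$. Either $H$ is continuous, or $H$ is a multiple of $\mathbf 1_{[0,1]}$ (the window kernel).

**(A2)** i) $(h_n)$ is nonincreasing and belongs to $\mathcal{GS}(-a)$, with $a>0$.

ii) $\beta_n,\gamma_n\in(0,1]$ and $\inf_n n\min(\beta_n,\gamma_n)>0$.

iii) $\sum_n(\beta_n^2+\gamma_n^2)h_n^{-d}<\infty$.

**(A3)** $\mathbb E Y^2<\infty$.

For stepsizes of order $1/n$, (A2) iii) holds whenever $ad<1$. No regularity is required of $\mu$ or $r$. "Almost every $x$" always refers to $\mu$.

**Definition 2.** The estimator (1) is *universally consistent* if, for every law of $(X,Y)$ satisfying (A3), $r_n(x)\to r(x)$ almost surely for almost every $x$.

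We introduce the notation
$$
Q_{l,n}=\prod_{l<k\le n}(1-\beta_k),\qquad \Pi_{l,n}=\prod_{l<k\le n}(1-\gamma_k),\qquad D_n=\sum_{k\le n}(\beta_k-\gamma_k).
$$
For $x$ in the support of $\mu$, we also put
$$
\phi_x(h)=\int K\Big(\frac{x-u}{h}\Big)d\mu(u),\qquad m_n=h_n^{-d}\phi_x(h_n),
$$
$$
A_n=\sum_{k=1}^nQ_{k,n}\beta_km_k,\qquad F_n=\sum_{k=1}^n\Pi_{k,n}\gamma_km_k,\qquad \Lambda_n=\frac{A_n}{F_n}.
$$
The dependence of these sequences on $x$ is left implicit. The following proposition separates the effect of the design from the sampling error.

**Proposition 1 (Reduction to the design).** *Let (A1)–(A3) hold. For almost every $x$,*
$$
r_n(x)=\Lambda_n\,\big(r(x)+o(1)\big)\quad\text{almost surely},
$$
*and $\Lambda_n$ tends neither to $0$ nor to $\infty$.*

Universal consistency therefore means that $\Lambda_n\to1$ almost everywhere for every $\mu$. It holds when $\beta_n=\gamma_n$, in agreement with the classical theory. The notion is unchanged if we ask only for convergence in probability, or consider only $Y\equiv1$. Exchanging the two stepsizes replaces $\Lambda_n$ by $1/\Lambda_n$.

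We first consider stepsizes of order $1/n$, the order recommended by Slaoui (2016). For $\eta>0$, define the successive times at which $D_n$ has moved by $\eta$:
$$
n_1=1,\qquad n_{i+1}=\inf\{n>n_i:\ |D_n-D_{n_i}|\ge\eta\}.
$$
For $p>0$ let $\Sigma_p(\eta)=\sum_i(n_i/n_{i+1})^p$, where the sum is over the indices with $n_{i+1}<\infty$.

**Theorem 1 (Necessary and sufficient condition).** *Let (A1)–(A3) hold, and let $n\beta_n$ and $n\gamma_n$ be bounded. Then (1) is universally consistent if and only if*
$$
\Sigma_1(\eta)=\sum_i\frac{n_i}{n_{i+1}}<\infty\quad\text{for every }\eta>0.\tag{3}
$$
*If (3) fails, there is a design on $[0,1]^d$ for which $r_n(x)$ diverges almost surely at almost every $x$ with $r(x)\ne0$.*

Condition (3) does not involve the dimension, the kernel or the bandwidth. The next corollary makes it explicit.

**Corollary 1 (Iterated logarithm threshold).** *Under the assumptions of Theorem 1, the condition*
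$$
(\beta_n/\gamma_n-1)\log\log n\to0
$$
*is sufficient for universal consistency. It is also necessary if $\beta_n/\gamma_n$ is eventually monotone.*

At the threshold, the worst case can be computed exactly.

**Theorem 2 (Exact worst-case error).** *Under the assumptions of Theorem 1, suppose that $(\beta_n/\gamma_n-1)\log\log n\to\lambda\in[0,\infty)$.*

1. *For every design and almost every $x$ with $r(x)\ne0$, almost surely*
$$
e^{-\lambda}\le\liminf_{n\to\infty}\frac{r_n(x)}{r(x)}\le\limsup_{n\to\infty}\frac{r_n(x)}{r(x)}\le1.\tag{4}
$$
2. *For every $\lambda'<\lambda$, there is a design for which the lower limit is almost surely at most $e^{-\lambda'}$ at almost every such $x$.*

If $\lambda<0$, the same statements hold for $r(x)/r_n(x)$, with $|\lambda|$ in place of $\lambda$.

For larger stepsizes, such as $n^{-3/4}$, the answer depends on the kernel.

**Theorem 3 (Large stepsizes).** *Let (A1)–(A3) hold, and suppose that $n^\alpha\min(\beta_n,\gamma_n)\to\infty$ for some $\alpha<1$.*

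1. *If $H$ is Hölder continuous, then (1) is universally consistent, whatever the ratio $\beta_n/\gamma_n$.*
2. *Let $K$ be the window kernel, and suppose that*
$$
(\beta_n/\gamma_n-1)\log\log\log n\to\lambda\in[0,\infty].
$$
*Then (1) is universally consistent if and only if $\lambda=0$. If $\lambda<\infty$, the bounds (4) hold for every design, and for some design the first of them is an equality at almost every $x$ with $r(x)\neq0$.*

Finally, we consider stepsizes that differ at first order.

**Theorem 4 (Different limits).** *Let (A1)–(A3) hold, and suppose that $(n\beta_n)^{-1}\to\xi$ and $(n\gamma_n)^{-1}\to\zeta$, with $\xi\ne\zeta$. The following statements hold for almost every $x$ with $r(x)\ne0$.*

1. *If there is $s\in[0,d]$ such that*
$$
\lim_{h\to0}\frac{\phi_x(th)}{\phi_x(h)}=t^s\quad\text{for all }t>0,\tag{5}
$$
*then, almost surely,*
$$
r_n(x)\to\frac{1+a(d-s)\zeta}{1+a(d-s)\xi}\;r(x).\tag{6}
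$$
*Otherwise $r_n(x)$ diverges almost surely.*
2. *Condition (5) is implied by*
$$
\lim_{h\to0}\frac{\mu(B(x,th))}{\mu(B(x,h))}=t^s\quad\text{for all }t>0.\tag{7}
$$
*Moreover, $r_n(x)\to r(x)$ almost surely if and only if (7) holds with $s=d$.*
3. *For the Gaussian kernel, (5) forces $s$ to be an integer. Thus $r_n(x)/r(x)$ has only $d+1$ possible limits.*

Part 3 rests on the density theorem of Marstrand (1964), which we apply through the tangent measures of Preiss (1987).

## 3 Applications

### 3.1 The four estimators of Slaoui (2016)

Take $d=1$, the Gaussian kernel, and $h_n$ proportional to $n^{-1/5}$. The estimators called Recursive 1, 2, 3 and 4 in Slaoui (2016) have $(n\gamma_n,n\beta_n)$ equal to $(1,1)$, $(1,4/5)$, $(4/5,1)$ and $(4/5,4/5)$. Proposition 1 and Theorem 4 give the following almost sure limits of $r_n(x)/r(x)$, at almost every $x$ with $r(x)\neq0$.

| Design | Recursive 1 and 4 | Recursive 2 | Recursive 3 |
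|---|---|---|---|
| Any density | $1$ | $1$ | $1$ |
| At an atom | $1$ | $24/25$ | $25/24$ |
| Middle-thirds Cantor law | $1$ | no limit | no limit |
| The singular law $\mu_0$ below | $1$ | $1$ | $1$ |

The first two rows correspond to $s=1$ and $s=0$. For the Cantor law, $\phi_x(h)$ is of exact order $h^{\log2/\log3}$, so (5) cannot hold with an integer exponent.

The last row shows that consistency does not require a density. Let $\mu_0$ be the law of a number in $[0,1]$ with independent binary digits, the $j$th being $1$ with probability $1/2+1/(4\sqrt j)$. The squared biases are not summable, so $\mu_0$ is singular by the theorem of Kakutani (1948).

By the Borel–Cantelli lemma, for almost every $x$ the run of equal digits ending at rank $j$ has length $O(\log j)$. Hence $B(x,2^{-j})$ lies in a dyadic interval of rank $j-O(\log j)$. Its dyadic subintervals of rank $j+\lceil\log j\rceil$ have equal masses up to a factor $1+O(j^{-1/2}\log j)$. This gives (7) with $s=1$.

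### 3.2 Stepsizes close to $1/n$

Let $\gamma_n=1/n$ and $\beta_n=n^{-1}\big(1+(\log\log n)^{-p}\big)$ for large $n$, with $p>0$. By Corollary 1, the estimator is universally consistent exactly when $p>1$. The case $p=1$ is (2), and the claim made there follows from Theorem 2, since $e^{-1}<0.37$.

Without monotonicity, the ratio need not even converge. For $\gamma_n=1/n$ and $\beta_n=(1+(-1)^n/2)/n$, the sequence $D_n$ converges. Each sum in (3) then has finitely many terms, and the estimator is universally consistent.

## 4 Conclusion

The two stepsizes of (1) can be tuned separately only if something is known about the design. At order $1/n$, condition (3) is exactly what is needed for consistency under every design.

The iterated logarithm has a simple origin. The first $n$ bandwidths visit about $\log n$ dyadic scales. At one of these scales, the smoothed density at a typical point can drop by a factor of about $\log n$. Both recursions then live on their past values until they have decayed by that factor. During this time, a relative difference $\varepsilon$ between the stepsizes changes their ratio by about $(\log n)^{-\varepsilon}$.

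We have not treated data-driven bandwidths, signed or heavy-tailed kernels, or the intermediate regime in which $n\min(\beta_n,\gamma_n)$ tends to infinity more slowly than every power of $n$.

## Appendix A. Proofs

The letters $c,C$ denote positive constants that do not depend on $x$, on $\mu$ or on the running indices. The constant $C_x$ may also depend on $x$ and on the law of $(X,Y)$.

By (A2) i), we have $h_{n-1}/h_n=1+(a+o(1))/n$. Hence $h_n=n^{-a+o(1)}$ and
$$
c(n/k)^{a/2}\le h_k/h_n\le C(n/k)^{2a},\qquad k\le n.\tag{8}
$$
The stepsizes are square summable. So, as $l\to\infty$ and uniformly in $n\ge l$,
$$
\log Q_{l,n}=-\sum_{l<k\le n}\beta_k+o(1),\qquad \log\Pi_{l,n}=-\sum_{l<k\le n}\gamma_k+o(1).\tag{9}
$$
If $n\beta_n$ and $n\gamma_n$ are bounded, there are consequently $b_1,b_2>0$ and $k_0$ such that
$$
c(l/n)^{b_2}\le Q_{l,n},\,\Pi_{l,n}\le C(l/n)^{b_1},\qquad k_0\le l\le n.\tag{10}
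$$
The function $\phi_x$ is nondecreasing. Fix $t_0\in(0,1]$ with $H(t_0)>0$, so that $\mu(B(x,t_0h))\le C\phi_x(h)$. Finally, if $S$ runs over a grid of cubes of side $\ell\le h$, then (A1) gives
$$
\sum_S\sup_{v\in S}K\big((v-u)/h\big)\le C(h/\ell)^d\quad\text{for all }u.\tag{11}
$$

We begin with two lemmas that are used throughout. The first is essentially known. For part 1 see the covering argument of Devroye and Krzyżak (1989), and for part 2 see Devroye (1981) and Greblicki et al. (1984).

**Lemma 1.**

1. *For $h>0$ and $t\ge1$, $\int\phi_x(th)/\phi_x(h)\,d\mu(x)\le Ct^d$. In particular, $\int m_k/m_n\,d\mu\le C$ for $k\le n$.*
2. *Let $g\in L^1(\mu)$. For almost every $x$, we have $\inf_nm_n>0$ and*
$$
\lim_{h\to0}\frac1{\phi_x(h)}\int K\Big(\frac{x-u}h\Big)g(u)\,d\mu(u)=g(x).
$$

*Proof.* Take a grid of side $ch\le h$ whose cubes have diameter at most $t_0h$. For $x$ in a cube $S$, we have $\phi_x(h)\ge H(t_0)\mu(S)$. The integral in part 1 is therefore at most
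$$
C\int\sum_S\sup_{x\in S}K\Big(\frac{x-u}{th}\Big)\,d\mu(u),
$$
and (11) applies.

By the Besicovitch differentiation theorem, for almost every $x$ we have $\liminf_{h\to0}h^{-d}\mu(B(x,h))>0$, and the averages of $|g-g(x)|$ over small balls centred at $x$ tend to $0$. The first fact gives $\inf_n m_n>0$. The restriction of $K((x-\cdot)/h)$ to $B(x,\varepsilon)$ is a mixture of indicators of such balls. The complement of $B(x,\varepsilon)$ contributes $O(H(\varepsilon/h))=o(h^d)=o(\phi_x(h))$. Let $h\to0$ and then $\varepsilon\to0$. ∎

The contribution of the first $l$ observations is measured by
$$
R_{l,n}=\frac{Q_{l,n}A_l}{A_n}+\frac{\Pi_{l,n}F_l}{F_n},\qquad l\le n.
$$

**Lemma 2.** *On the support of $\mu$:*

1. *$m_n\le C\min(A_n,F_n)$.*
2. *$R_{l,n}$ is nonincreasing in $n$, and $\int R_{l,n}\,d\mu\le C(Q_{l,n}+\Pi_{l,n})$.*
3. *For large $l$ and all $n\ge l$,*
$$
\frac{|\Lambda_n-1|}{\Lambda_n+1}\le C\Big(R_{l,n}+\max_{l\le k\le n}\Big|\frac{Q_{k,n}}{\Pi_{k,n}}-1\Big|\Big).
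$$

*Proof.* Put $m_0=0$ and $\Delta_k=m_k-m_{k+1}$. Since $\Pi_{k,n}\gamma_k=\Pi_{k,n}-\Pi_{k-1,n}$, summation by parts gives
$$
F_n=m_n+\sum_{k=0}^{n-1}\Pi_{k,n}\Delta_k .
$$
For $k\geq1$, monotonicity of $\phi_x$ gives $m_k\ge(h_{k+1}/h_k)^dm_{k+1}$. Thus, for all $k\ge0$, the negative part of $\Delta_k$ satisfies
$$
\Delta_k^-\le Cm_{k+1}/(k+1)\le C\gamma_{k+1}m_{k+1}.
$$
As $\Pi_{k,n}\le\Pi_{k+1,n}$, we get $\sum_{k<n}\Pi_{k,n}\Delta_k^-\le CF_n$. Therefore
$$
m_n+\sum_{k=0}^{n-1}\Pi_{k,n}|\Delta_k|\le CF_n,\tag{12}
$$
and the same holds with $Q$ and $A$. This proves part 1.

The monotonicity in part 2 follows from $F_{n+1}\ge(1-\gamma_{n+1})F_n$ and its analogue for $A$. Both $A_l$ and $F_l$ are combinations of $m_1,\ldots,m_l$ with nonnegative weights of sum at most $1$. So part 1 and Lemma 1 give the integral bound.

For part 3, split the sum $A_n-F_n=\sum_{k<n}(Q_{k,n}-\Pi_{k,n})\Delta_k$ at $l$. By (12) at time $l$, the terms with $k<l$ contribute at most $C(Q_{l,n}A_l+\Pi_{l,n}F_l)$ in absolute value. By (12) at time $n$, the others contribute at most $CF_n\max_{l\le k\le n}|Q_{k,n}/\Pi_{k,n}-1|$. Divide by $A_n+F_n$. ∎

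Proposition 1 is proved in Section A.1, Theorems 1 and 2 in Sections A.2 and A.3, Corollary 1 in Section A.4, and Theorems 3 and 4 in Sections A.5 and A.6.

### A.1 Proof of Proposition 1

Let $Z_k=h_k^{-d}Y_kK((x-X_k)/h_k)$. Apply Lemma 1 to $r$ and to $\mathbb E[Y^2\mid X=\cdot\,]$. For almost every $x$,
$$
\mathbb EZ_k=(r(x)+o(1))m_k,\qquad \mathbb EZ_k^2\le C_xh_k^{-d}m_k.
$$
By Lemma 2, the bound $\inf_k m_k>0$ and (A2) iii),
$$
\sum_k\frac{\beta_k^2\operatorname{Var}Z_k}{A_k^2}\le C_x\sum_k\beta_k^2h_k^{-d}<\infty.
$$
Hence $\sum_k\beta_k(Z_k-\mathbb EZ_k)/A_k$ converges almost surely.

For a fixed large $l$, the sequence $A_n/Q_{l,n}$ increases to infinity. Kronecker's lemma gives $(a_n(x)-\mathbb Ea_n(x))/A_n\to0$, and Toeplitz's lemma gives $\mathbb Ea_n(x)/A_n\to r(x)$. In the same way $f_n(x)/F_n\to1$ almost surely. This proves the first assertion.

If $\Lambda_n\to0$, then $m_n\le CA_n\le F_n/2$ for large $n$. The recursion $F_n=(1-\gamma_n)F_{n-1}+\gamma_nm_n$ then yields $F_n\le(1-\gamma_n/2)F_{n-1}$, so $F_n\to0$. This contradicts $F_n\ge c\inf_km_k>0$. The case $\Lambda_n\to\infty$ is symmetric. ∎

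### A.2 Proof of Theorem 1

The next lemma constructs designs on which both recursions receive almost no input during some of a prescribed family of periods.

**Lemma 3.** *Let $n\beta_n$ and $n\gamma_n$ be bounded. Let $l_i<l_i'$ be positive integers with $\inf_il_{i+1}/l_i>1$, and put $\theta_i=\min(Q_{l_i,l_i'},\Pi_{l_i,l_i'})$. Suppose that $\sum_i\theta_i^{1+2\delta}=\infty$ for some $\delta>0$. Then there is a design on $[0,1]^d$ such that, for almost every $x$,*
$$
\liminf_{i\to\infty}\big|\log\Lambda_{l_i'}-\log\Lambda_{l_i}+D_{l_i'}-D_{l_i}\big|=0.
$$

*Proof.* We discard finitely many indices whenever convenient. Choose numbers $L_i$ such that $L_i\theta_i\to\infty$ slowly enough that $\sum_iL_i^{-1-2\delta}=\infty$. Then $L_i\to\infty$, and $l_i'/l_i\le L_i^C$ by (10).

*Step 1: separating the periods.* Go through the intervals $J_i=[l_i/L_i,\,l_i']$ in order of increasing $L_i$. Keep an interval if it is disjoint from those already kept.

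Every $J_i$ meets a kept interval $J_{i^*}$ with $L_{i^*}\le L_i$. Then $|\log(l_i/l_{i^*})|\le C\log L_i$, and so $|i-i^*|\le C\log L_i$. It follows that
$$
L_i^{-1-2\delta}\le L_{i^*}^{-1-\delta}e^{-c|i-i^*|}.
$$
Summing over $i$ shows that $\sum L_i^{-1-\delta}$ diverges over the kept indices. After relabelling, we may thus assume that
$$
l_{i+1}>L_{i+1}l_i',\qquad \sum_iL_i^{-1-\delta}=\infty.\tag{13}
$$

*Step 2: a growth bound valid for every design.* Put $G_l=\min(A_l,F_l)$ and $b=d+2b_2/a$. We claim that, for almost every $x$,
$$
\mu(B(x,th_l))\le C_x\,t^bh_l^dG_l,\qquad t\ge1,\ l\ge k_0.\tag{14}
$$
If $th_l>t_0h_{k_0}$, this follows from $\inf_lG_l>0$. Otherwise, let $k$ be the largest index in $[k_0,l]$ with $t_0h_k\ge th_l$. Then $h_k\le Cth_l$, and $l/k\le Ct^{2/a}$ by (8). Lemma 2 and (10) give
$$
\mu(B(x,th_l))\le Ch_k^dm_k\le Ch_k^dG_k\le Ch_k^d(l/k)^{b_2}G_l,
$$
which proves (14).

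*Step 3: the design.* Put
$$
\sigma=\min\{a/4,\ \delta/(2b)\},\qquad \tau_i=L_i^\sigma,\qquad q_i=L_i^{-1-\delta}.
$$
Define the integer $j_i$ by $\tau_ih_{l_i}\le2^{-j_i}<2\tau_ih_{l_i}$. By (8) and (13), $2^{-j_{i+1}}\le CL_{i+1}^{-a/4}h_{l_i'}$. We may therefore assume that $j_i\ge1$ and $2^{3-j_{i+1}}\le h_{l_i'}$. In particular, $j_{i+1}\ge j_i+3$.

Let $\mu$ be the law of a point of $[0,1]^d$ all of whose binary digits are independent. For each $i$, the digit of rank $j_i$ of the first coordinate equals $1$ with probability $q_i$. All other digits are fair.

Let $E_i$ be the event that this special digit equals $1$ and that, in every coordinate, the digits of ranks $j_i+1$ and $j_i+2$ are $0$ and $1$ respectively. These events are independent, with probabilities $4^{-d}q_i$. By (13), almost every $x$ belongs to infinitely many of them.

*Step 4: the input during a period.* Let $x\in E_i$ and $l_i\le k\le l_i'$. Let $S$ be the dyadic cube of side $2^{-j_i}$ that contains $x$. Its mass is at most $q_i$ times that of its parent. By (14),
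$$
\mu(S)\le C_xq_i\tau_i^bh_{l_i}^dG_{l_i}.
$$
The dyadic subcubes of $S$ of side $2^{1-j_{i+1}}\le h_k$ have equal masses. Hence (11) gives
$$
h_k^{-d}\int_SK\Big(\frac{x-u}{h_k}\Big)d\mu(u)\le C2^{j_id}\mu(S)\le C_xL_i^{-1-\delta/2}G_{l_i}.
$$
The distance from $x$ to the complement of $S$ is at least $c\tau_ih_{l_i}$. Splitting this complement into dyadic shells and using (14), we get
$$
h_k^{-d}\int_{S^c}K\Big(\frac{x-u}{h_k}\Big)d\mu(u)\le C_x\Big(\frac{h_{l_i}}{h_{l_i'}}\Big)^dG_{l_i}\sum_{j\ge0}(2^j\tau_i)^bH(c2^j\tau_i).
$$
The ratio of bandwidths is at most a fixed power of $L_i$. By (A1), the sum decays faster than every power of $L_i$. Thus, for large $i$, we have $m_k\le G_{l_i}/L_i$ throughout $[l_i,l_i']$.

Since $L_i\theta_i\to\infty$, it follows that
$$
A_{l_i'}\sim Q_{l_i,l_i'}A_{l_i},\qquad F_{l_i'}\sim\Pi_{l_i,l_i'}F_{l_i}
$$
along the indices with $x\in E_i$. The lemma now follows from (9). ∎

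We turn to the theorem. Call the intervals $[n_i,n_{i+1}]$ the $\eta$-blocks; the last one may be unbounded. Since $\beta_n-\gamma_n\to0$, we have $|D_k-D_{k'}|\le3\eta$ whenever $k$ and $k'$ are large and lie in the same $\eta$-block.

*The exponent in (3) is immaterial.* Let $M$ be a positive integer and let $\eta'=\eta/(3M+4)$. Every sufficiently late bounded $\eta$-block contains $M$ whole $\eta'$-blocks. Indeed, otherwise it would be covered by at most $M+1$ of them, which would give $\eta\le3(M+1)\eta'$.

The ratio $n_i/n_{i+1}$ of such an $\eta$-block is at most the $M$th power of the largest ratio among these $M$ blocks. So $\Sigma_p(\eta')<\infty$ implies $\Sigma_{p/M}(\eta)<\infty$. Consequently the condition "$\Sigma_p(\eta)<\infty$ for all $\eta>0$" is the same for all $p>0$.

*Sufficiency.* Assume (3) and fix $\eta$. Suppose first that there are infinitely many $\eta$-blocks. By Lemma 2 and (10),
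$$
\sum_i\int R_{n_i,n_{i+1}}\,d\mu\le C+C\,\Sigma_{b_1}(\eta)<\infty.
$$
So $R_{n_i,n_{i+1}}\to0$ almost everywhere. For $n_{i+1}\le n<n_{i+2}$, apply part 3 of Lemma 2 with $l=n_i$. We have $R_{n_i,n}\le R_{n_i,n_{i+1}}$, and $|D_n-D_k|\le6\eta$ for $n_i\le k\le n$. By (9),
$$
\limsup_{n\to\infty}\frac{|\Lambda_n-1|}{\Lambda_n+1}\le C(e^{6\eta}-1)\quad\text{almost everywhere}.
$$
If there are finitely many blocks, we fix a large $l$ in the last one. Then $R_{l,n}\to0$ almost everywhere, and the same bound follows. Letting $\eta\to0$ along a sequence gives $\Lambda_n\to1$ almost everywhere.

*Necessity.* If (3) fails, then $\Sigma_{2b_2}(\eta)=\infty$ for some $\eta$. Since $|\beta_k-\gamma_k|\le C/k$, we have $\log(n_{i+1}/n_i)\ge c\eta$. By (10), Lemma 3 applies with $l_i=n_i$, $l_i'=n_{i+1}$ and $\delta=1/2$.

For the resulting design, $\log\Lambda_n$ fails to be a Cauchy sequence at almost every $x$. By Proposition 1, $r_n(x)$ diverges almost surely at almost every $x$ with $r(x)\ne0$. ∎

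### A.3 Proof of Theorem 2

*Part 1.* Fix $\kappa>1$. For large $i$, let $l_i$ be the largest integer such that
$$
\sum_{l_i<k\le2^i}\gamma_k\ge\kappa\log i.
$$
Then $2^i/l_i\le i^C$, so $\log\log k\sim\log i$ uniformly on $[l_i,2^{i+1}]$. By (9), both $Q_{l_i,2^i}$ and $\Pi_{l_i,2^i}$ are $O(i^{-\kappa})$. These bounds are summable, and Lemma 2 gives $R_{l_i,2^i}\to0$ almost everywhere.

For $2^i\le n<2^{i+1}$, we therefore have
$$
\Lambda_n=(1+o(1))\,\frac{\sum_{l_i<k\le n}Q_{k,n}\beta_km_k}{\sum_{l_i<k\le n}\Pi_{k,n}\gamma_km_k}.\tag{15}
$$
Uniformly over these $k$,
$$
\frac{Q_{k,n}\beta_k}{\Pi_{k,n}\gamma_k}=\exp\Big(-\frac{\lambda+o(1)}{\log i}\sum_{k<j\le n}\gamma_j+o(1)\Big).\tag{16}
$$
The sum lies between $0$ and $\kappa\log i+C$. So all limit points of $\Lambda_n$ belong to $[e^{-\kappa\lambda},1]$. Let $\kappa\downarrow1$ and use Proposition 1.

*Part 2.* Choose $\kappa\in(0,1)$ with $\kappa\lambda\ge\lambda'$. Let $l_i=2^i$, and let $l_i'>l_i$ be the least integer such that $\sum_{l_i<k\le l_i'}\gamma_k\ge\kappa\log i$. Then $D_{l_i'}-D_{l_i}\to\kappa\lambda$, and $\theta_i\ge ci^{-\kappa}$ for large $i$.

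Lemma 3 applies with $1+2\delta=1/\kappa$. Since $\limsup_i\Lambda_{l_i}\le1$ by part 1, its design satisfies $\liminf_n\Lambda_n\le e^{-\kappa\lambda}$ almost everywhere. ∎

### A.4 Proof of Corollary 1

Sufficiency follows from the case $\lambda=0$ of Section A.3, which gives $\Lambda_n\to1$.

Suppose that $\varepsilon_n=\beta_n/\gamma_n-1$ is eventually monotone and that $\varepsilon_n\log\log n\not\to0$. Then there are infinitely many $N$ such that, on $[\sqrt N,N]$, the sequence $\varepsilon_k$ has constant sign and $|\varepsilon_k|\ge c/\log\log N$. For $k<k'$ in this interval,
$$
|D_{k'}-D_k|\ge c_1\frac{\log(k'/k)}{\log\log N},
$$
with $c_1>0$ independent of $N$.

Take $\eta=c_1/6$. If $k$ and $k'$ also lie in the same $\eta$-block, then $k'/k\le(\log N)^{1/2}$. So $[\sqrt N,N]$ contains at least $c\log N/\log\log N$ whole blocks. Each contributes at least $(\log N)^{-1/2}$ to $\Sigma_1(\eta)$. Letting $N\to\infty$ gives $\Sigma_1(\eta)=\infty$, and Theorem 1 applies. ∎

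### A.5 Proof of Theorem 3

Put $\delta=(1-\alpha)/2$ and $n^*=\lfloor n-n^{1-\delta}\rfloor$. For large $n$, both $Q_{n^*,n}$ and $\Pi_{n^*,n}$ are at most $\exp(-n^\delta)$. Also, $A_{n^*}$ and $F_{n^*}$ are at most $H(0)h_n^{-d}$. Together with Lemmas 1 and 2 and (A2) i), this gives
$$
R_{n^*,n}\to0\ \text{ almost everywhere},\qquad h_{n^*}/h_n\le1+Cn^{-\delta}.\tag{17}
$$

*Part 1.* Let $\omega$ be a Hölder exponent of $H$, and choose $\sigma>0$ with $\sigma(\omega+d+1)<\delta\omega$. Splitting the integral at distance $n^\sigma h_n$ from $x$, we obtain
$$
0\le\phi_x(h_{n^*})-\phi_x(h_n)\le Cn^{(\sigma-\delta)\omega}\mu(B(x,n^\sigma h_n))+H(n^\sigma/2).\tag{18}
$$
For $2^{i-1}\le n\le2^i$,
$$
\frac{\mu(B(x,n^\sigma h_n))}{\phi_x(h_n)}\le C\,\frac{\phi_x(C2^{\sigma i}h_{2^i})}{\phi_x(h_{2^i})}.
$$
By Lemma 1, the right side has integral $O(2^{\sigma di})$. By Markov's inequality and the Borel–Cantelli lemma, it is $O(2^{\sigma(d+1)i})$ almost everywhere.

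Moreover, $H(n^\sigma/2)=o(h_n^d)$. So the right side of (18) is $o(\phi_x(h_n))$, and $m_k/m_n\to1$ uniformly for $n^*\le k\le n$. By (17), $A_n\sim m_n\sim F_n$, which proves part 1.

Part 2 needs a maximal inequality whose constant does not depend on the number of radii. Its proof adapts the cone argument used in the Besicovitch covering theorem and by Stone (1977).

**Lemma 4.** *Let $w,L>0$, and let $\mathcal H\subset[w,\infty)$ be finite. For every design,*
$$
\mu\big\{x:\ \mu(B(x,h+w))>L\,\mu(B(x,h))\text{ for some }h\in\mathcal H\big\}\le C/L,
$$
*where $C$ depends only on $d$.*

*Proof.* Call the set $E$, and assign a suitable radius $h(x)$ to each $x\in E$. Go through the radii in decreasing order. At radius $h$, consider the points with $h(x)=h$ that are not covered by the balls already selected. Among them, select a maximal set with mutual distances greater than $h$.

We obtain countably many balls $B(x_i,h(x_i))$ that cover $E$ and satisfy
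$$
\|x_i-x_j\|>\max\{h(x_i),h(x_j)\}\ge w,\qquad i\ne j.\tag{19}
$$
We claim that a point $y$ belongs to at most $C$ of the enlarged balls $B(x_i,h(x_i)+w)$. By (19), at most $C$ centres lie within distance $2w$ of $y$.

Consider two other centres whose enlarged balls contain $y$. Write $u=x_i-y$ and $v=x_j-y$, with $2w\le\|u\|\le\|v\|$. If the unit vectors $u/\|u\|$ and $v/\|v\|$ were within distance $1/2$, we would have
$$
\|u-v\|\le\|v\|-\tfrac12\|u\|\le h(x_j),
$$
contrary to (19). So these unit vectors are $1/2$-separated, which proves the claim. Finally,
$$
\mu(E)\le\sum_i\mu(B(x_i,h(x_i)))\le\frac1L\sum_i\mu(B(x_i,h(x_i)+w))\le\frac CL.\qquad∎
$$

*Part 2: the bounds (4).* Let $\lambda<\infty$ and $\kappa>1$. Choose $\sigma>0$ with $a\sigma<\delta$, and put
$$
N_j=\lceil\exp((1+\sigma)^j)\rceil,\qquad w_j=h_{N_{j+1}}=N_j^{-a(1+\sigma)+o(1)}.
$$
Let $j$ be large and $N_j\le n<N_{j+1}$. Then $\log j\sim\log\log\log n$, and (17) gives
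$$
h_{n^*}-h_n\le N_j^{-a-\delta+o(1)}\le w_j\le h_n.
$$
Apply Lemma 4 to these radii $h_n$, with $w=w_j$ and $L=j^\kappa$. By the Borel–Cantelli lemma, for almost every $x$ and all large $n$,
$$
m_k\le j^\kappa m_n,\qquad n^*\le k\le n.
$$

Let $l$ be the largest integer with $\sum_{l<k\le n}\gamma_k\ge\kappa^2\log j$. Then $l\ge n^*$, and both $Q_{l,n}$ and $\Pi_{l,n}$ are $O(j^{-\kappa^2})$. The indices $n^*<k\le l$ thus contribute $O(j^{\kappa-\kappa^2})m_n=o(m_n)$ to $A_n$ and to $F_n$. With (17) and Lemma 2, this gives $R_{l,n}\to0$.

We now compare the remaining weights as in (15) and (16), with $\log j$ in place of $\log i$. All limit points of $\Lambda_n$ lie in $[e^{-\kappa^2\lambda},1]$. Let $\kappa\downarrow1$.

*Part 2: an extremal design.* Here $\lambda=\infty$ is allowed. Choose an integer $M$ with $aM>a+1$, and put
$$
l_i=2^{M^i},\qquad z_i=(h_{l_i}+h_{l_i+1})/2.
$$
We have $h_{l_i}-h_{l_i+1}=l_i^{-a-1+o(1)}$ and $\sum_{j>i}z_j=l_i^{-aM+o(1)}$. So there is $i_0\ge2$ such that
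$$
\sum_{j>i}z_j<\tfrac12(h_{l_i}-h_{l_i+1})\le h_{2l_i},\qquad i\ge i_0.
$$
Let $X=\mathbf e\sum_{i\ge i_0}\chi_iz_i$, where $\|\mathbf e\|=1$ and the $\chi_i$ are independent Bernoulli variables with means $1/i$. Two points whose digits first differ at rank $i$ are at a distance in $(h_{l_i+1},h_{l_i})$. Two points whose digits agree through rank $i$ are at distance at most $h_{2l_i}$.

Almost every $x$ has $\chi_i=1$ for infinitely many $i$. For such an $i$, let $P_i$ be the probability that $X$ shares the digits of $x$ before rank $i$. Then
$$
\mu(B(x,h_k))=\begin{cases}P_i,& l_i/2\le k\le l_i,\\ P_i/i,& l_i<k\le2l_i.\end{cases}
$$
By (17), $A_{l_i}\sim F_{l_i}\sim m_{l_i}$ along these indices.

Fix $\kappa\in(0,1)$, and let $n$ be the least integer with $\sum_{l_i<k\le n}\gamma_k\ge\kappa\log i$. Then $n/l_i\to1$ and $\Pi_{l_i,n}\sim i^{-\kappa}$. Since $\log\log\log l_i\sim\log i$, we also have $D_n-D_{l_i}\to\kappa\lambda$. Therefore
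$$
\Lambda_n\le\frac{Q_{l_i,n}A_{l_i}+2m_{l_i}/i}{\Pi_{l_i,n}F_{l_i}}=e^{-\kappa\lambda}+o(1).
$$
The design does not depend on $\kappa$, so $\liminf_n\Lambda_n\le e^{-\lambda}$ almost everywhere. Proposition 1 completes the proof. ∎

### A.6 Proof of Theorem 4

*Part 1.* We show that $\Lambda_n$ has a limit in $(0,\infty)$ exactly when (5) holds. The forward implication is a ratio version of the converse half of Karamata's theorem (see Bingham et al., 1987), and we prove it directly. By symmetry we may assume that $\xi<\zeta$. Then $\gamma_n=O(1/n)$ and $\gamma_n/\beta_n\to\kappa:=\xi/\zeta<1$.

Put $v_n=m_n/F_{n-1}$. This sequence is bounded, by Lemma 2 and the inequality $m_n\le(1+C/n)m_{n-1}$. We also have
$$
\frac{F_n}{F_{n-1}}=1+\gamma_n(v_n-1),\qquad \frac{A_n}{A_{n-1}}=1+\beta_n\Big(\frac{v_n}{\Lambda_{n-1}}-1\Big),\qquad \frac{v_{n+1}}{v_n}\le1+\frac Cn.\tag{20}
$$
Suppose that $\Lambda_n\to\Lambda\in(0,\infty)$. Then
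$$
\log\frac{\Lambda_k}{\Lambda_{k-1}}=\beta_k\big[(1/\Lambda-\kappa)v_k-(1-\kappa)+o(1)\big].
$$
Fix $t>1$ and sum over $n<k\le tn$. The left side tends to $0$, while $\sum_{n<k\le tn}\beta_k$ stays bounded away from $0$. Hence $1/\Lambda>\kappa$, and the $\beta$-weighted mean of $v_k$ over $(n,tn]$ tends to
$$
v=\frac{1-\kappa}{1/\Lambda-\kappa}>0.
$$
The same is true over $(n/t,n]$. The last inequality in (20) then gives
$$
t^{-C}v\le\liminf v_n\le\limsup v_n\le t^Cv.
$$
Letting $t\downarrow1$, we get $v_n\to v$.

By (20), $(F_n)\in\mathcal{GS}(\rho)$ with $\rho=(v-1)/\zeta$. Here $\rho\ge0$, because $\inf_nF_n>0$. Since $m_n\sim vF_n$, for every $t>0$ we have
$$
\frac{\phi_x(h_{\lfloor tn\rfloor})}{\phi_x(h_n)}\to t^{\rho-ad},\qquad \frac{h_{\lfloor tn\rfloor}}{h_n}\to t^{-a}.
$$
Monotonicity of $\phi_x$ now yields (5), with $s=d-\rho/a\in[0,d]$.

Conversely, (5) gives $m_{\lfloor tn\rfloor}/m_n\to t^\rho$ for all $t>0$, with $\rho=a(d-s)$. A positive sequence with this property is asymptotically equivalent to a sequence $(\tilde m_n)\in\mathcal{GS}(\rho)$ (Galambos and Seneta, 1973; Bojanic and Seneta, 1973). The ratio $y_n=A_n/\tilde m_n$ satisfies
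$$
y_n=\big(1-\beta_n(1+\rho\xi+o(1))\big)y_{n-1}+\beta_n(1+o(1)).
$$
Since $\beta_n\to0$ and $\sum\beta_n=\infty$, it tends to $1/(1+\rho\xi)$. Likewise $F_n/\tilde m_n\to1/(1+\rho\zeta)$. With Proposition 1, this proves part 1.

*Parts 2 and 3.* For the window kernel, (5) and (7) coincide, and part 2 follows from (6). We therefore assume that $H$ is continuous.

If (7) holds, then $\mu(B(x,th))\le C_x(1+t)^{s+1}\mu(B(x,h))$ for all $t>0$ and $h\le1$. By dominated convergence,
$$
\frac{\phi_x(h)}{\mu(B(x,h))}=\int_0^\infty\frac{\mu(B(x,th))}{\mu(B(x,h))}\,d(-H)(t)\longrightarrow\int_0^\infty t^s\,d(-H)(t)>0.
$$
So (7) implies (5). The factor in (6) equals $1$ only when $s=d$. It remains to show that, almost everywhere, (5) with $s=d$ implies (7), and to prove part 3.

We follow the usual blow-up argument (Preiss, 1987; Mattila, 1995, Chapter 14). Consider the Borel set on which (5) holds with $s=s(x)>0$. By the theorems of Egorov and Lusin, it is, up to a null set, a countable union of compact sets $E$ with two properties: $s(\cdot)$ is continuous on $E$, and (5) holds uniformly on $E$ for each rational $t$.

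Let $x\in E$ be a $\mu$-density point of such a set, and define $\mu_h(S)=\mu(x+hS)/\phi_x(h)$. By (5) and the boundedness of $\phi_x$,
$$
\mu_h(B(0,R))\le C_xR^{d+1},\qquad R\ge1,\ h\le1.\tag{21}
$$
Every sequence of radii tending to $0$ thus has a subsequence $(\ell_j)$ along which $\mu_{\ell_j}$ converges vaguely to a measure $\nu$. By (21) and (A1), integrals of translates and dilates of $K$ converge as well. Put
$$
U_t(y)=\int K\big((u-y)/t\big)\,d\nu(u).
$$
Then $U_t(0)=t^s$, and in particular $\nu\ne0$.

Let $y\in\operatorname{supp}\nu$. Since $x$ is a density point of $E$, (21) shows that there are $x_j\in E$ with $(x_j-x)/\ell_j\to y$. For rational $t$,
$$
\frac{U_t(y)}{U_1(y)}=\lim_{j\to\infty}\frac{\phi_{x_j}(t\ell_j)}{\phi_{x_j}(\ell_j)}=t^s.
$$
By monotonicity this holds for all $t>0$. Given $\varepsilon>0$, there is $R$ such that, for all $t$,
$$
U_t(y)\le H(0)\nu(B(0,R))+U_{(1+\varepsilon)t}(0),
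$$
and the same inequality holds with $U_\cdot(y)$ and $U_\cdot(0)$ exchanged. Divide by $t^s$, let $t\to\infty$, and then let $\varepsilon\to0$. We get $U_1(y)=1$, so that
$$
U_t(y)=t^s\quad\text{for all }y\in\operatorname{supp}\nu\text{ and }t>0.\tag{22}
$$

Suppose that $s=d$. Then (22) gives $\nu(B(y,t))\le Ct^d$, so $\nu$ has a bounded density. Letting $t\to0$ in (22) shows that this density equals $1$ at Lebesgue-almost every point of $\operatorname{supp}\nu$. Since $\int K((u-y)/t)\,du=t^d$, (22) then forces $B(y,t_0t)\setminus\operatorname{supp}\nu$ to be Lebesgue null for every $t$. Thus every limit $\nu$ is Lebesgue measure, and (7) holds with $s=d$.

Suppose finally that $K$ is Gaussian. By uniqueness of Laplace transforms, (22) gives $\nu(B(y,t))=ct^s$ for all Euclidean balls centred on $\operatorname{supp}\nu$. Marstrand's theorem states that if a nonzero Radon measure $\nu$ on Euclidean space has a positive finite limit $\lim_{t\to0}t^{-s}\nu(B(y,t))$ at $\nu$-almost every $y$, then $s$ is an integer (Marstrand, 1964; Mattila, 1995, Theorem 14.10). This proves part 3. ∎
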